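\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\F{\mathbb{F}}
\def\cO{\mathcal{O}}
\def\cW{\mathcal{W}}
\def\Br{\mathsf{Br}}
\def\Sch{\mathsf{Sch}}
\def\BU{\mathsf{BU}}
\def\Min{\mathsf{Min}}
\def\Can{\mathsf{Can}}
\def\eps{\varepsilon}

\title{BROUWER'S FIXED POINT THEOREM DOES NOT IMPLY BORSUK-ULAM'S THEOREM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borsuk-Ulam's theorem yields Brouwer's fixed point theorem by a direct
construction. This paper proves that there is no construction in the opposite
direction. No procedure made of continuous operations, countably many case
distinctions and finitely many applications of Brouwer's or Schauder's theorem
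finds a zero of every smooth odd mapping $S^2\to\R^2$. Consequently,
Borsuk-Ulam's theorem is not provable from Brouwer's theorem in intuitionistic
higher-order logic without choice. The ham-sandwich theorem for convex bodies and
Kawasaki's width-halving theorem are obtained from Brouwer's theorem by such
procedures exactly in dimensions at most two. We also determine all implications
among the Borsuk-Ulam theorems for the groups of prime order: none implies
another, but any two together imply all.
\end{abstract}

\section{Introduction}

Borsuk-Ulam's theorem asserts that every continuous odd mapping $S^n\to\R^n$ has
a zero. Its best known consequence is the ham-sandwich theorem.
Kawasaki~\cite{Kawasaki} applied it to optimal-value functions and found a
hyperplane that halves the widths of $n$ given convex bodies in $\R^n$. Brouwer's
fixed point theorem is another consequence, and Su~\cite{Su} gave a direct
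construction for it. In the introduction of \cite{Kawasaki}, Kawasaki remarks that
the converse implication is not known, and suggests that Borsuk-Ulam's theorem is
the stronger of the two.

Since both theorems are true, one has to say which derivations are allowed.
Earlier work is of two kinds. In reverse mathematics and computable analysis, a
mapping comes with a code, that is, a list of rational approximations. There
Brouwer's theorem implies weak K\H{o}nig's lemma, see Shioji and Tanaka~\cite{ST}
and Brattka, Le Roux, Miller and Pauly~\cite{BLMP}; Kawai~\cite{Kawai} recently
gave a constructive version. Weak K\H{o}nig's lemma lets every coded function on a
sphere attain its minimum, so these settings cannot tell the two theorems apart.
In complexity theory, the discrete forms of the two theorems correspond to the
classes PPA and PPAD, see \cite{ABB}, and these are separated relative to an
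oracle~\cite{BCEIP}. That separation concerns running time only, since exhaustive
search solves both discrete problems.

This paper treats derivations which, like those of Su and Kawasaki, work with the
mapping itself. We allow any countable supply of continuous operations with
arbitrary domains, and we require neither computability nor a bound on the number
of steps. In this sense we prove the following.
\begin{itemize}
\item Brouwer's and Schauder's theorems do not imply that smooth odd mappings
$S^n\to\R^2$ have zeros, however large $n$ is (Theorem~\ref{thm:main}).
\item They imply the ham-sandwich theorem and Kawasaki's theorem in $\R^n$ if and
only if $n\le2$ (Theorem~\ref{thm:ham}).
\item Borsuk-Ulam's theorem for one prime does not imply it for any other prime,
but two primes together imply it for all primes (Theorem~\ref{thm:primes}).
\end{itemize}
The negative statements on Borsuk-Ulam's theorem also have a form that does not
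refer to our notion of derivation: the implications are unprovable in
intuitionistic higher-order logic (Theorem~\ref{thm:topos}).

The closest earlier work is that of Miller~\cite{Miller}. He used a fixed point
theorem on the Hilbert cube to obtain a sequence in $[0,1]$ that contains every
number of $[0,1]$ computable from the sequence. Bauer and Hanson~\cite{BH} built
from it a topos in which the reals are countable and Brouwer's theorem holds. We
borrow this self-referential scheme. The new ingredient is Lemma~\ref{lem:key}.
Given a sequence of points on a sphere, it chooses an odd mapping that vanishes at
none of them, and the choice loses no cohomology in characteristic other than $2$.
This allows us to place such a mapping inside the self-reference.

In Section 2, we define implication between existence theorems. In Section 3, we
study the cohomology of parametrized solution sets. In Section 4, we prove the main
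theorem and apply it to convex bodies. In Section 5, we combine two primes. In
Section 6, we deduce the unprovability.

Throughout this paper, $\N=\{1,2,\dots\}$, $I=[-1,1]$, and $Q=I^\N$ is the Hilbert
cube. A compactum is a compact metrizable space, and $C(X,Y)$ carries the uniform
topology. We write $H^*$ for \v{C}ech cohomology with coefficients in the prime
field $\F$ of characteristic $\ell\ge0$. We use its standard properties on compact
pairs: continuity, excision, Mayer-Vietoris sequences, cup products and the
K\"unneth formula, see e.g.\ Spanier~\cite{Spanier}.

\section{Implications between Existence Theorems}

In this section, we define implication and check it on two familiar derivations.

A \textit{problem} consists of two separable metrizable spaces $X$, $Y$ and a set
$R\subset X\times Y$. The points $c\in X$ are its \textit{instances}, and $y$ is a
\textit{solution} of $c$ if $(c,y)\in R$.

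For a prime $p$, let $G_p\subset\C$ be the group of $p$-th roots of unity. A
\textit{$G_p$-sphere} is a sphere $S^n$ $(n\ge1)$ if $p=2$, and a sphere
$S^{2n+1}\subset\C^{n+1}$ $(n\ge 1)$ if $p$ is odd. A mapping $f$ is
\textit{equivariant} if $f(\zeta x)=\zeta f(x)$ for all $\zeta\in G_p$. We consider
the following problems and countable families of problems.
\begin{description}
\item[$\Br$] (Brouwer) Find a fixed point of $g\in C(I^n,I^n)$, $n\in\N$.
\item[$\Sch$] (Schauder) Find a fixed point of $g\in C(Q,Q)$.
\item[$\BU_2$] Find a zero of a continuous odd mapping $S^n\to\R^n$, $n\in\N$.
\item[$\BU_p$] ($p$ odd) Find a zero of a continuous equivariant mapping
$S^{2n+1}\to\C^n$, $n\in\N$.
\item[$\Min(Y)$] (Weierstrass) Find a minimizer of $h\in C(Y,\R)$, where $Y$ is a
fixed non-empty compactum.
\item[$\Can$] (Cantor) Given $t\in Q$, find $r\in I$ with $r\ne t_i$ for all $i$.
\end{description}

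An \textit{operation} is a continuous mapping $\Phi:D\to Y$, where $D$ is an
arbitrary subset of a product $X_1\times\dots\times X_k$ and all these spaces are
separable metrizable. The case $k=0$ gives constants. Let $\cO$ be a countable set
of operations. An \textit{$\cO$-world} $\cW$ assigns to each space $X$ a subset
$\cW(X)\subset X$ in such a way that, for every $\Phi\in\cO$,
\[
 (x_1,\dots,x_k)\in D,\ \ x_i\in\cW(X_i)\ (i=1,\dots,k)
 \quad\Longrightarrow\quad \Phi(x_1,\dots,x_k)\in\cW(Y).
\]
A problem \textit{holds in $\cW$} if every instance in $\cW(X)$ has a solution in
$\cW(Y)$. For countable families $\mathsf A$ and $\mathsf B$ of problems, we say
that \textit{$\mathsf A$ implies $\mathsf B$} if there is a countable set $\cO$
such that $\mathsf B$ holds in every $\cO$-world in which $\mathsf A$ holds.

Suppose that a procedure solves $\mathsf B$ in finitely many steps. In each step it
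either applies one of countably many operations to the data obtained so far, or
asks for a solution of an instance of $\mathsf A$, and it must succeed whichever
solution it receives. Then $\mathsf A$ implies $\mathsf B$, because the procedure
can be run inside any world in which $\mathsf A$ holds. The rule that selects the
next step is irrelevant, so arbitrary distinctions among countably many cases are
allowed. Arithmetic, evaluation, composition, integration and the optimal-value map
$h\mapsto\max_{y\in Y}h(\cdot,y)$ are all operations. The definition is modelled on
the $\omega$-models of reverse mathematics, with partial continuous mappings in
place of Turing functionals, as in the degree theory of \cite{KP,Miller}.

Implication is transitive. A world for a set of operations is also a world for any
subset of it. Hence we may always add countably many operations to $\cO$, and we do
so without comment for inclusions, restrictions and coordinate projections.

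\begin{lemma}\label{lem:easy}
\begin{enumerate}
\item[(1)] $\Sch$ implies $\Br$, and $\BU_p$ implies $\Br$ for every prime $p$.
\item[(2)] $\Br$ implies that every continuous odd $f:S^n\to\R$ has a zero.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For the first claim, use the mapping $t\mapsto(g(t_1,\dots,t_n),0,0,\dots)$.
For the second, it suffices to treat $g:I^{2n}\to I^{2n}$ with $I^{2n}\subset\C^n$.
Fix a retraction $\rho:\C^n\to I^{2n}$, a number $M>0$, and a continuous
$\chi:\C^n\to[0,1]$ which is $1$ on the cube and $0$ for $|z|\ge M$. A zero of
$h(z)=z-\chi(z)g(\rho(z))$ lies in the cube, so it is a fixed point of $g$. For
$(z,w)\in S^{2n+1}\subset\C^n\times\C$, put
\[
 f(z,w)=\begin{cases}
 u\,h(2M\bar uz),\quad u=w/|w| & (|z|\le1/2),\\
 2Mz & (|z|\ge1/2).
 \end{cases}
\]
Then $f$ is continuous and commutes with all unit scalars, and $g\mapsto f$ is an
operation. A zero $(z,w)$ of $f$ gives the fixed point $2M\bar uz$. When $p=2$, we
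restrict $f$ to the sphere $S^{2n}$ on which $w$ is real.

(2) Fix a path $\gamma:I\to S^n$ with $\gamma(-1)=-\gamma(1)$. After distinguishing
two cases and replacing $f$ by $-f$ in one of them, we have $f(\gamma(1))\ge0$. If
$s$ is a fixed point of $s\mapsto\max\{-1,\min\{1,s-f(\gamma(s))\}\}$, then
$f(\gamma(s))=0$.
\end{proof}

\section{Parametrized Solution Sets}

In this section, we show how to adjoin solutions to a parameter space without
losing its cohomology.

We call a continuous mapping $\pi:P\to T$ of compacta \textit{faithful} if
\[
 \pi^*:H^*(T,B)\to H^*(P,\pi^{-1}(B))
\]
is injective for every closed set $B\subset T$. This notion depends on $\F$.

\begin{lemma}\label{lem:faithful}
\begin{enumerate}
\item[(1)] Composites of faithful mappings are faithful. If $\pi\circ\varphi$ is
faithful, so is $\pi$. If $T\leftarrow T_1\leftarrow T_2\leftarrow\cdots$ is an
inverse sequence and each $T_k\to T$ is faithful, so is $\varprojlim T_k\to T$.
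\item[(2)] Let $\pi':P'\to T$ be faithful, and let $\varphi:P\to P'$ be a
continuous mapping of compacta. If $\varphi$ induces an isomorphism between the
cohomology of the fibers over each $t\in T$, then $\pi'\circ\varphi$ is faithful.
\item[(3)] If $\pi:P\to Q$ is faithful and $y:P\to Q$ is continuous, then
$\pi(\xi)=y(\xi)$ for some $\xi\in P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The first two claims are immediate, and the third follows from the continuity
of $H^*$.

(2) This is a form of the Vietoris-Begle theorem. For a closed set $A\subset T$,
let $P_A$ and $P'_A$ be the parts over $A$, let $M_A$ be the mapping cylinder of
$P_A\to P'_A$, and put $h^n(A)=H^n(M_A,P_A)$. By the five lemma, it suffices to
show that all these groups vanish. If not, take the least $n$ for which some
$h^n(A)$ contains an element $a\ne0$. By continuity and Zorn's lemma, we may assume
that $a$ restricts to zero on every proper closed subset of $A$. By the assumption
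on the fibers, $A$ has at least two points, so it is a union of two proper closed
subsets $A_1$, $A_2$. The Mayer-Vietoris sequence shows that $a$ comes from
$h^{n-1}(A_1\cap A_2)=0$, which is a contradiction.

(3) Suppose that there is no such $\xi$. By compactness, there are $n$ and
$0<\theta<1$ such that $a=(\pi_1,\dots,\pi_n)$ and $b=\theta(y_1,\dots,y_n)$ differ
at every point of $P$. Let $\rho(\xi)$ be the point at which the ray from $b(\xi)$
through $a(\xi)$ meets $\partial I^n$. Then $\rho$ is continuous, and it agrees
with $a$ on $a^{-1}(\partial I^n)$. The linear homotopy from $a$ to $\rho$ shows
that
\[
 a^*:H^n(I^n,\partial I^n)\to H^n(P,a^{-1}(\partial I^n))
\]
is zero. But $a$ is faithful, since it is the composite of $\pi$ and a projection
$Q\to I^n$ which has a section.
\end{proof}

For $D=T$, part (2) of the next lemma is a standard parametrized Borsuk-Ulam
theorem, compare Dold~\cite{Dold}.

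\begin{lemma}\label{lem:solutions}
Let $T$ be a compactum and let $D\subset T$ be any subset.
\begin{enumerate}
\item[(1)] For every continuous $\tau:D\to Q$, there is a closed set
$Z\subset T\times Q$ such that $Z\to T$ is faithful, and $y=\tau(t)$ whenever
$(t,y)\in Z$ and $t\in D$.
\item[(2)] Let $\ell>0$, and let $\tau$ be a continuous mapping from $D$ to the
space of instances $S\to V$ of one of the problems of $\BU_\ell$. There is a closed
set $Z\subset T\times(S/G_\ell)$ such that $Z\to T$ is faithful, and $y$ is an
orbit of zeros of $\tau(t)$ whenever $(t,y)\in Z$ and $t\in D$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $D=T$. In (1) we take the graph of $\tau$. In (2) we put $M=S/G_\ell$ and
take the set $Z$ of all $(t,y)$ such that $\tau(t)$ vanishes on $y$. The vector
bundle $(S\times V)/G_\ell\to M$ has a non-zero Euler class $e\in H^*(M)$. Indeed,
$e$ is the $n$-th power of a generator of $H^1(\R P^n)$ if $\ell=2$, and of a
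generator of $H^2$ of the lens space $S^{2n+1}/G_\ell$ if $\ell$ is odd.

Suppose that $a\in H^*(T,B)$ pulls back to zero on $Z$. By continuity, it pulls
back to zero on a closed neighborhood $N$ of $Z$ in $T\times M$. Hence $a\times1$
comes from $H^*(T\times M,\,N\cup(B\times M))$. On the closure $N'$ of the
complement of $N$, the mapping $\tau$ gives a nowhere vanishing section of the
bundle. Hence $1\times e$ comes from $H^*(T\times M,N')$. Since
$N\cup N'=T\times M$, the product $a\times e$ is zero. The K\"unneth formula gives
$a=0$.

Now let $D$ be arbitrary. The set $D\times\{0\}$ is closed in
$E=(D\times\{0\})\cup(T\times(0,1])$. The target of $\tau$ is $Q$ or a Banach
space, so $\tau$ extends to a continuous $\tilde\tau$ on $E$ by Dugundji's
extension theorem~\cite{Dugundji}. Let $Z_k$ be the set obtained above for
$\tilde\tau(\cdot,1/k)$, and put
\[
 Z=\bigcap_{m}\ \overline{\bigcup_{k\ge m}Z_k}.
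\]
The $m$-th set of this decreasing intersection contains $Z_m$, so $Z\to T$ is
faithful by Lemma~\ref{lem:faithful}~(1). A point $(t,y)\in Z$ is a limit of points
$(t^i,y^i)\in Z_{k_i}$ with $k_i\to\infty$. If $t\in D$, then
$\tilde\tau(t^i,1/k_i)\to\tau(t)$, and the required relation passes to the limit.
\end{proof}

\section{Failure of the Converse}

In this section, we construct a world in which Brouwer's theorem holds and
Borsuk-Ulam's theorem fails. We begin with the mappings that will serve as
counterexamples.

Let $S$ be a $G_p$-sphere. Put $\delta=\min\{|1-\zeta|\mid\zeta\in G_p,\ \zeta\ne1\}$
and $\eps_j=2^{-j-1}\delta$. Fix a smooth function $\beta:\R\to[0,1]$ with
$\beta(0)=1$ and $\beta=0$ on $[1,\infty)$. For $x\in S^\N$ and $u\in(S^1)^\N$,
where $S^1\subset\C$, we define $f_{x,u}:S\to\C$ by
\begin{equation}\label{eq:f}
 f_{x,u}(z)=\sum_{j=1}^\infty c_j\sum_{\zeta\in G_p}
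 \zeta u_j\,\beta\bigl(|z-\zeta x_j|^2/\eps_j^2\bigr).
\end{equation}
The constants $c_j>0$ are chosen so that the $j$-th summand has $C^j$-norm at most
$2^{-j}$ for all $x$ and $u$. Then $f_{x,u}$ is smooth and equivariant, and it
depends continuously on $(x,u)$ in $C^\infty(S,\C)$. So the set $K_{p,S}$ of all
these mappings is compact in $C^\infty(S,\C)$.

\begin{lemma}\label{lem:key}
Let $p\ne\ell$, let $T$ be a compactum, and let $x_j:T\to S$ $(j\in\N)$ be
continuous. Then there are a faithful mapping $\pi:P\to T$ and a continuous mapping
$\xi\mapsto f_\xi$ from $P$ to $K_{p,S}$ such that
\[
 f_\xi\bigl(x_j(\pi(\xi))\bigr)\ne0\qquad(\xi\in P,\ j\in\N).
\]
\end{lemma}
\begin{proof}
For each $t\in T$ we define a graph on $\N$. It has an edge from $i$ to $j$ with
label $\zeta\in G_p$ if
\begin{equation}\label{eq:edge}
 |x_j(t)-\zeta x_i(t)|<\eps_i+\eps_j.
\end{equation}
The reversed edge has label $\zeta^{-1}$. If $\zeta$ is the product of the labels
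along a cycle through $i$ with no repeated vertex, then
$|x_i(t)-\zeta x_i(t)|<2\sum_j\eps_j=\delta$, so that $\zeta=1$. Hence the product
of the labels along every closed walk is $1$.

Define two subsets of $T\times(S^1)^\N$ by
\begin{align*}
 P&=\{(t,u)\mid u_j=\zeta u_i\ \text{whenever (\ref{eq:edge}) holds}\},\\
 P'&=\{(t,v)\mid v_j=v_i\ \text{whenever (\ref{eq:edge}) holds for some }\zeta\}.
\end{align*}
Both are closed, since (\ref{eq:edge}) is an open condition on $t$. The projection
$P'\to T$ has the section $v=(1,1,\dots)$, so it is faithful. Since $\zeta^p=1$,
the formula $\varphi(t,u)=(t,(u_j^p)_j)$ defines a mapping $\varphi:P\to P'$.

Fix $t$, and let $\Omega\subset\N$ contain exactly one vertex of each component of
the graph. By the statement on closed walks, restriction to $\Omega$ identifies
each of the two fibers over $t$ with the torus $(S^1)^\Omega$. Under these
identifications, $\varphi$ raises every coordinate to the $p$-th power. So it
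induces multiplication by $p^k$ on $H^k((S^1)^\Omega)$; for infinite $\Omega$ this
follows from the finite case by continuity. As $p$ is invertible in $\F$, this is
an isomorphism. By Lemma~\ref{lem:faithful}~(2), the projection $\pi:P\to T$ is
faithful.

For $\xi=(t,u)\in P$, put $f_\xi=f_{x(t),u}$, and evaluate (\ref{eq:f}) at
$z=x_i(t)$. If the term with indices $(j,\zeta)$ is non-zero, then
$|x_i(t)-\zeta x_j(t)|<\eps_j$, so that $\zeta u_j=u_i$. Thus all terms are
non-negative multiples of $u_i$, and the term with indices $(i,1)$ equals $c_iu_i$.
Therefore the sum is not zero.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\ell$ be $0$ or a prime, and let $\cO$ be any countable set of operations.
There is an $\cO$-world $\cW$, with all sets $\cW(X)$ countable, such that
\begin{enumerate}
\item[(i)] $\Sch$ and $\Br$ hold in $\cW$;
\item[(ii)] $\BU_\ell$ holds in $\cW$ if $\ell>0$;
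\item[(iii)] for every prime $p\ne\ell$ and every $G_p$-sphere $S$, some
$f\in\cW(K_{p,S})$ has no zero in $\cW(S)$.
\end{enumerate}
In particular, Brouwer's and Schauder's theorems do not imply that every smooth odd
mapping $S^n\to\R^2$ has a zero, for any $n\ge2$.
\end{theorem}
\begin{proof}
We first enlarge $\cO$. We add the operations that derive $\Br$ from $\Sch$, the
constant $0\in I$, and the mappings $x\mapsto x_k/\|x\|_\infty$ from each sphere to
$I$, where the $x_k$ are the real coordinates. If $\ell>0$, we fix an embedding
$\iota:S/G_\ell\to Q$ for each $G_\ell$-sphere $S$. We add finitely many local
sections of $S\to\iota(S/G_\ell)$ whose domains cover $\iota(S/G_\ell)$, regarded
as operations from subsets of $Q$ to $S$.

\textit{Step 1: the counterexamples.}
Let $S\subset\R^N$ be a sphere. Consider the mappings $Q\to\R^N$ which have one
component equal to the constant $1$ or $-1$, and whose other components are
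coordinates of $t\in Q$. Dividing them by their Euclidean norms, we get countably
many continuous mappings $x^S_j:Q\to S$. We apply Lemma~\ref{lem:key} to these
mappings, successively for all pairs $(p,S)$ with $p\ne\ell$, and take the inverse
limit. This gives a faithful mapping $t:T_1\to Q$ and continuous mappings
$f^{p,S}:T_1\to K_{p,S}$ such that
\begin{equation}\label{eq:avoid}
 f^{p,S}_\xi\bigl(x^S_j(t(\xi))\bigr)\ne0\qquad(\xi\in T_1,\ j\in\N).
\end{equation}

\textit{Step 2: the solutions.}
Divide $\N$ into infinitely many infinite blocks, and write accordingly
$t=(t^{(1)},t^{(2)},\dots)$ with $t^{(m)}\in Q$. A \textit{term} is a mapping
obtained from the $t^{(m)}$ and the $f^{p,S}$ by applying operations of $\cO$
finitely many times. It has a specified target space, and it is continuous on the
subset of $T_1$ on which it is defined. There are countably many terms. Let
$\tau_1,\tau_2,\dots$ list, possibly with repetitions, those whose target is $I$,
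$C(Q,Q)$ or, if $\ell>0$, a space of instances of $\BU_\ell$.

We construct faithful mappings $T_{m+1}\to T_m$ and continuous mappings
$y_m:T_{m+1}\to Q$ inductively. Regarding terms as partial mappings on $T_m$ and
$T_{m+1}$, we require that, wherever $\tau_m$ is defined,
\begin{enumerate}
\item[(a)] $y_m=(\tau_m,0,0,\dots)$ if the target of $\tau_m$ is $I$;
\item[(b)] $y_m$ is the value of the mapping $\tau_m$ at the point $t^{(m)}$ if the
target is $C(Q,Q)$;
\item[(c)] $y_m$ is the image under $\iota$ of an orbit of zeros of $\tau_m$ in the
remaining case.
\end{enumerate}
For this we take as $T_{m+1}$ the set $Z$ of Lemma~\ref{lem:solutions} over $T_m$,
using part (1) for (a) and (b), and part (2) for (c).

\textit{Step 3: the world.}
Let $T_\infty=\varprojlim T_m$. The mapping $t:T_\infty\to Q$ is faithful. By
Lemma~\ref{lem:faithful}~(3), applied to the mapping with blocks $y_1,y_2,\dots$,
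there is $\xi\in T_\infty$ such that
\begin{equation}\label{eq:self}
 t^{(m)}(\xi)=y_m(\xi)\qquad(m\in\N).
\end{equation}
Let $\cW(X)$ be the set of values at $\xi$ of those terms with target $X$ which are
defined at $\xi$. These sets are countable and form an $\cO$-world.

If $g\in\cW(C(Q,Q))$, then $g=\tau_m(\xi)$ for some $m$. By (b) and
(\ref{eq:self}), the point $t^{(m)}(\xi)\in\cW(Q)$ is fixed by $g$. This proves
(i). In the same way, (c) and the local sections prove (ii).

By (a) and (\ref{eq:self}), every element of $\cW(I)$ is a coordinate of $t(\xi)$.
Let $x\in\cW(S)$. All components of $x/\|x\|_\infty$ lie in $\cW(I)$, and one of
them is $\pm1$. Hence $x=x^S_j(t(\xi))$ for some $j$. By (\ref{eq:avoid}), the
mapping $f^{p,S}_\xi\in\cW(K_{p,S})$ does not vanish at $x$. This proves (iii).
\end{proof}

By Lemma~\ref{lem:easy}~(2), the target $\R^2$ cannot be replaced by $\R$.

\begin{example}
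Take $\ell=0$. Let $\cO$ contain the rational constants, the field operations, the
formation of tuples and of polynomials, and the real roots of polynomials, which
are piecewise continuous in the coefficients. Let it also contain evaluation,
composition, and maximization and integration over cubes. Then $k=\cW(\R)$ is a
countable real closed subfield of $\R$, and some smooth odd mapping $f:S^2\to\R^2$
sends $S^2\cap k^3$ into $k^2\setminus\{0\}$. Yet every continuous mapping
$I^n\to I^n$ built from $f$ and elements of $k$ by these operations has a fixed
point in $k^n$.
\end{example}

We turn to two geometric problems. In both, an instance is an $n$-tuple of convex
bodies $A_i\subset\R^n$, with the Hausdorff metric. A solution is a point
$(u,u_{n+1})\in S^n$ with $u\ne0$, which represents the hyperplane
$\langle u,x\rangle=u_{n+1}$. In the ham-sandwich theorem, the hyperplane has to
halve the volume of each $A_i$. In Kawasaki's theorem
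\cite[Theorem~4.1]{Kawasaki}, it has to cut each $A_i$ into two non-empty parts on
which $\max\langle u,x\rangle-\min\langle u,x\rangle$ takes the same value. In
terms of the support function $h_i$ of $A_i$, this condition reads
\begin{equation}\label{eq:width}
 u_{n+1}=\tfrac12\bigl(h_i(u)-h_i(-u)\bigr)\qquad(i=1,\dots,n).
\end{equation}

\begin{theorem}\label{thm:ham}
If $n\le2$, then $\Br$ implies both the ham-sandwich theorem and Kawasaki's theorem
for convex bodies in $\R^n$. If $n\ge3$, then $\Sch$ implies neither of them.
\end{theorem}
\begin{proof}
For a convex body $A$ and a unit vector $u$, exactly one hyperplane
$\langle u,x\rangle=m_A(u)$ halves $A$ in the sense under consideration. The number
$m_A(u)$ is continuous in $(A,u)$ and odd in $u$. This settles $n=1$. For $n=2$, we
apply Lemma~\ref{lem:easy}~(2) to $m_{A_1}-m_{A_2}$.

Let $n\ge3$, $S=S^{n-1}$ and $K=K_{2,S}$. By Theorem~\ref{thm:main}, it suffices to
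assign an instance continuously to each $f=(f_1,f_2)\in K$ in such a way that every
solution is of the form $(u,0)$ with $f(u)=0$. We let $A_3,\dots,A_n$ be the unit
ball, which forces $u_{n+1}=0$ and $u\in S$ in both problems.

Since $K$ is compact in $C^\infty$, there is $\eta>0$ such that $1+\eta f_i$ is the
support function of a convex body $A_i$ for all $f\in K$ and $i=1,2$. For these
bodies, (\ref{eq:width}) says $f_i(u)=0$. This settles Kawasaki's theorem.

For the ham-sandwich theorem, we use the hemispherical transform, which sends $g$
to the function $u\mapsto\int_{\{x\in S\mid\langle u,x\rangle\ge0\}}g(x)\,dx$. It
is a linear homeomorphism of the space of odd $C^\infty$ functions on $S$, see
Rubin~\cite{Rubin}. Let $g_i$ be the preimage of $f_i$, and let $A_i$ have the
radial function $(1+\eta g_i)^{1/n}$. If $\eta>0$ is small, these bodies are convex
for all $f\in K$. The volumes of the two parts into which $u^\perp$ cuts $A_i$
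differ by $2\eta f_i(u)/n$, so a solution again satisfies $f(u)=0$.
\end{proof}

That Borsuk-Ulam's theorem can be recovered from ham-sandwich cuts was shown
earlier by Karthik and Saha~\cite{KS}.

\section{The Case of Two Primes}

Theorem~\ref{thm:main} keeps Borsuk-Ulam's theorem for at most one prime. In this
section, we show that this restriction is necessary.

We identify $S^3\subset\C^2$ with the group of unit quaternions, so that mappings
into $S^3$ can be multiplied. The next proof is an equivariant version of the join
argument in Dranishnikov's generalization of the Eilenberg-Borsuk
theorem~\cite{Dranishnikov}.

\begin{lemma}\label{lem:join}
For every prime $p$, there is a continuous mapping $f_p:Q\times S^5\to\C^2$,
equivariant in the second variable, with the following property. Let $X\subset Q$
be closed, and suppose that some continuous $x:X\to S^5$ satisfies $f_p(t,x(t))=0$
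on $X$. Then for every closed $A\subset X$ and every continuous $\varphi:A\to S^3$,
some power $\varphi^{p^k}$ extends continuously over $X$.
\end{lemma}
\begin{proof}
The mapping $d:S^3\to S^3$ given by $d(z_1,z_2)=(z_1^p,z_2^p)/|(z_1^p,z_2^p)|$ is
$G_p$-invariant and has degree $p^2$. Since it is homotopic to $w\mapsto w^{p^2}$,
it multiplies all homotopy groups by $p^2$. Its homotopy fiber consists of the
pairs of a point $w$ and a path from $d(w)$ to $1$. The group $G_p$ acts on it
through $w$. Let $\Gamma$ be the geometric realization of the singular complex of
this fiber. It is a CW complex with a $G_p$-action and an equivariant mapping
$e:\Gamma\to S^3$. By the homotopy exact sequence, $\Gamma$ is simply connected and
its homotopy groups are finite $p$-groups. By Serre's theorem, so are its reduced
integral homology groups.

Let $L$ be the mapping telescope of $S^3\to S^3\to\cdots$, where each arrow is
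$w\mapsto w^p$. We identify $S^3$ with the first sphere of $L$, and let $G_p$ act
trivially on $L$. The only non-zero reduced homology group of $L$ is
$\mathbb Z[1/p]$. By the K\"unneth formula, the CW join $J=\Gamma*L$ is acyclic. It
is also simply connected, hence contractible. We write its points as
$(1-s)\gamma+s\lambda$ with $\gamma\in\Gamma$, $\lambda\in L$ and $0\le s\le1$.

Put $E=Q\times S^5$. Every continuous equivariant mapping from a closed invariant
subset of $E$ to $J$ extends equivariantly over $E$. Indeed, $E$ is covered by
finitely many closed invariant sets of the form $G_p\times E'$, and we extend over
them one by one, since a contractible CW complex is an absolute extensor for
compacta.

Take a countable family of closed subsets of $Q$ which contains arbitrarily small
neighborhoods of every closed set. On each member, take a countable dense set of
continuous mappings to $S^3$. List all these mappings as $\varphi_i:A_i\to S^3$
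$(i\in\N)$.

We construct continuous equivariant mappings
$\Theta_i=(1-s_i)\gamma_i+s_i\lambda_i:E\to J$, where $\gamma_i$ is defined on
$\{s_i<1\}$ and $\lambda_i$ on $\{s_i>0\}$. Put $B_i=\{s_i\le1/2\}$. Let $\Theta_0$
be a constant in $L$. Given $\Theta_{i-1}$, put
$\sigma=\min\{1,\max\{0,4s_{i-1}-2\}\}$, and let $\Theta_i$ be an equivariant
extension of
\[
 (1-\sigma)\gamma_{i-1}+\sigma\varphi_i:\ B_{i-1}\cup(A_i\times S^5)\to J.
\]
This expression is well defined, because $\sigma=0$ on $B_{i-1}$ and $\sigma=1$ on
$\{s_{i-1}\ge3/4\}$.

We have $s_i=0$ and $\gamma_i=\gamma_{i-1}$ on $B_{i-1}$. Hence $B_{i-1}$ lies in
the interior of $B_i$, and the $\gamma_i|_{B_i}$ define a continuous equivariant
mapping $\gamma$ from the open set $U=\bigcup_iB_i$ to $\Gamma$. The set
$Z=E\setminus U$ is non-empty, since there is no equivariant mapping $S^5\to S^3$.
Using an invariant metric, we put $f_p={\rm dist}(\cdot,Z)\,(e\circ\gamma)$ on $U$
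and $f_p=0$ on $Z$. This mapping is continuous and equivariant, and its zero set is
$Z$. Each $\lambda_i$ is defined on all of $Z$, and it equals $\varphi_i$ on
$Z\cap(A_i\times S^5)$.

Now let $X$, $x$, $A$ and $\varphi$ be as in the statement. Since $\varphi$ extends
to a neighborhood of $A$ in $Q$, there is $i$ such that $A\subset A_i$ and
$\varphi$ is homotopic to $\varphi_i|_A$. The mapping $t\mapsto\lambda_i(t,x(t))$
from $X$ to $L$ extends $\varphi_i|_A$. Its image lies in a finite part of the
telescope. Retracting this part onto its last sphere, we obtain an extension
$X\to S^3$ of $\varphi_i^{p^k}|_A$ for some $k$. By Borsuk's homotopy extension
theorem, $\varphi^{p^k}$ extends as well.
\end{proof}

\begin{lemma}\label{lem:cantor}
If $p$ and $q$ are distinct primes, then $\BU_p$ and $\BU_q$ together imply $\Can$.
\end{lemma}
\begin{proof}
For $\alpha\in\N^{12}$, let $X_\alpha$ be the closed set of those $t\in Q$ for
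which $(t_{\alpha_1},\dots,t_{\alpha_6})$ and
$(t_{\alpha_7},\dots,t_{\alpha_{12}})$ lie in $S^5$ and are zeros of $f_p(t,\cdot)$
and $f_q(t,\cdot)$, respectively. Let $\varphi$ be a continuous mapping from a
closed subset of $X_\alpha$ to $S^3$. By Lemma~\ref{lem:join}, some powers
$\varphi^{p^k}$ and $\varphi^{q^l}$ extend over $X_\alpha$. Writing $1=ap^k+bq^l$
with integers $a$ and $b$, we see that $\varphi$ itself extends. By the
characterization of dimension through mappings into spheres, $\dim X_\alpha\le3$.
By the decomposition theorem, $X_\alpha$ is a union of four sets of dimension at
most zero. For both theorems see Hurewicz and Wallman~\cite{HW}.

On a zero-dimensional set $D\subset Q$, there is a continuous function $r:D\to I$
with $r(t)\ne t_i$ for all $i$. To see this, we choose nested closed intervals
$I=I_0(t)\supset I_1(t)\supset\cdots$ which are locally constant in $t$. The points
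$t$ for which $t_i$ lies in the closed left third of $I_{i-1}(t)$ form a closed
subset of $D$, and those for the right third form a disjoint closed subset. Take a
clopen set that contains the first and misses the second. Let $I_i(t)$ be the right
third on this clopen set and the left third elsewhere. Then $t_i\notin I_i(t)$, and
we let $r(t)$ be the common point of the intervals.

Let $\cO$ contain these functions $r$ for the four parts of every $X_\alpha$,
together with $t\mapsto f_p(t,\cdot)$ and $t\mapsto f_q(t,\cdot)$. Let $\BU_p$ and
$\BU_q$ hold in an $\cO$-world $\cW$, and suppose that every element of $\cW(I)$ is
a coordinate of some fixed $t\in\cW(Q)$. Both $f_p(t,\cdot)$ and $f_q(t,\cdot)$
have zeros in $\cW(S^5)$; for the prime $2$ we restrict to $S^4$. The coordinates
of these zeros lie in $\cW(I)$, so $t\in X_\alpha$ for some $\alpha$. Then one of
the functions $r$ is defined at $t$, and $r(t)\in\cW(I)$ is not a coordinate of
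$t$. This is a contradiction.
\end{proof}

The next lemma shows that Cantor's theorem supplies what Brouwer's theorem lacks.
The use of one new real number to make infinitely many comparisons at once goes
back to Miller, see \cite[Lemma~3.4]{KP}.

\begin{lemma}\label{lem:min}
$\Br$ and $\Can$ together imply $\Min(Y)$ for every non-empty compactum $Y$.
\end{lemma}
\begin{proof}
A \textit{name} of a point $z\in I^2$ is a sequence of rational points $z^k$ with
$\|z^k-z\|_\infty\le2^{-k}$. Names are topologized as sequences in a discrete set.
If $z$ lies in a world for suitable operations, so does one of its names. Indeed, a
rational coordinate has a constant name, and $s\mapsto(2^{-k}\lfloor2^ks\rfloor)_k$
is continuous on the irrational numbers.

By \cite{BLMP}, weak K\H{o}nig's lemma is Weihrauch reducible to Brouwer's theorem
in dimension two. As computable mappings are continuous, this provides two
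operations. The first sends an infinite binary tree $B$, given by its
characteristic function, to a mapping $g_B\in C(I^2,I^2)$. The second sends $B$ and
any name of any fixed point of $g_B$ to an infinite path of $B$. Hence $\Br$
implies that every infinite binary tree has an infinite path.

Fix a continuous surjection $\kappa:\{0,1\}^\N\to Y$. For $h\in C(Y,\R)$ and a
finite binary word $w$, put
\[
 d_w(h)=2^{|w|}\Bigl(\min_{a\text{ extends }w}h(\kappa(a))-\min_{y\in Y}h(y)\Bigr).
\]
These numbers are continuous in $h$. Apply $\Can$ to a sequence that lists $0$,
$\pm1$ and all $\pm\min\{d_w(h),1\}$, and take the absolute value of the solution.
We get $r\in(0,1)$ different from every $d_w(h)$. On the set of such pairs $(h,r)$,
the tree
\[
 B=\{w\mid d_v(h)<r\ \text{for every initial segment $v$ of $w$, including $w$}\}
\]
depends continuously on $(h,r)$. It is infinite, since it contains all initial
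segments of a minimizer of $h\circ\kappa$. If $a$ is an infinite path of $B$, then
$\kappa(a)$ minimizes $h$, by the continuity of $h\circ\kappa$.
\end{proof}

\begin{theorem}\label{thm:primes}
Let $\Pi$ be a set of primes and let $p$ be a prime. Then $\Br$ and the families
$\BU_q$ $(q\in\Pi)$ together imply $\BU_p$ if and only if $p\in\Pi$ or $\Pi$ has at
least two elements. In the latter case, they imply $\Min(Y)$ for every non-empty
compactum $Y$. The same holds with $\Sch$ in place of $\Br$.
\end{theorem}
\begin{proof}
If $\Pi$ has at least two elements, then Lemmas~\ref{lem:cantor} and \ref{lem:min}
give $\Min(Y)$. This gives $\BU_p$, because for an instance $f$ of $\BU_p$ every
minimizer of $|f|$ is a zero. If $\Pi=\emptyset$, or $\Pi=\{q\}$ with $q\ne p$, we
apply Theorem~\ref{thm:main} with $\ell=0$ or $\ell=q$, respectively. Then $\BU_p$
fails already for mappings $S^2\to\R^2$ if $p=2$, and for mappings $S^3\to\C$ if
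$p$ is odd.
\end{proof}

\section{Unprovability in Intuitionistic Logic}

In this section, we convert Theorem~\ref{thm:main} into a statement on formal
proofs. Real numbers are Dedekind cuts, and no choice axiom is assumed. Whatever is
provable in intuitionistic higher-order logic with natural numbers is valid in
every Grothendieck topos. For this and for sheaf semantics, see Mac Lane and
Moerdijk~\cite{MM}. Our topos is a variant of Johnstone's topological
topos~\cite{Johnstone}, and its real numbers are computed in the same way.

\begin{theorem}\label{thm:topos}
Let $\ell$ be $0$ or a prime. There is a Grothendieck topos in which
\begin{enumerate}
\item[(i)] for all $n$, every mapping $I^n\to I^n$ has a fixed point;
\item[(ii)] Borsuk-Ulam's theorem for $G_\ell$ holds in all dimensions if $\ell>0$;
\item[(iii)] for each prime $p\ne\ell$ and each $G_p$-sphere $S$, the sentence
``every Lipschitz equivariant mapping $S\to\C$ has a zero'' is false.
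\end{enumerate}
In particular, Borsuk-Ulam's theorem for $S^2$ is not provable from Brouwer's
theorem in intuitionistic higher-order logic.
\end{theorem}
\begin{proof}
Consider a small category equivalent to that of compacta. The basic covering
families of $T$ are the finite closed covers, including the empty cover of the
empty space, and the single projections
\[
 \{(t,x)\mid g(t,x)=x\}\to T,\qquad \{(t,x)\mid f(t,x)=0\}\to T.
\]
Here $g:T\times I^n\to I^n$ is continuous, and $f$ is a continuous family of
instances of one of the problems of $\BU_\ell$. The second kind is omitted if
$\ell=0$. These families are stable under pullback. So the families obtained from
them and from homeomorphisms by finitely many compositions form a basis of a
Grothendieck topology. We take its topos of sheaves.

Every covering family is finite and jointly surjective, so it presents $T$ as a
quotient space. Hence $C(-,X)$ is a sheaf for every space $X$. The natural and the
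rational numbers of the topos are the sheaves of locally constant functions.

We claim that its reals are $C(-,\R)$. A Dedekind cut at stage $T$ gives, for each
rational $a$, the sieves $L_a$ and $U_a$ of those $\pi:T'\to T$ which force $a$
into the lower and the upper part. Every covering family of a point has a section,
so the cut restricts at each $t\in T$ to an ordinary real number $r(t)$. Clearly
$\pi\in L_a$ implies $r\circ\pi>a$, and $\pi\in U_a$ implies $r\circ\pi<a$. For
$a<b$, the cut is located, so some covering family has all its members in
$L_a\cup U_b$. Their images show that $T$ is the union of a closed set on which
$r>a$ and a closed set on which $r<b$. Hence $r$ is continuous. Suppose that
$r\circ\pi>a$ on $T'$. By compactness, $r\circ\pi>b$ for some rational $b>a$. In a
covering family of $T'$ as above, the members in $U_b$ are then empty, so
$\pi\in L_a$. Therefore
\[
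 L_a=\{\pi\mid r\circ\pi>a\},\quad\text{and likewise}\quad
 U_a=\{\pi\mid r\circ\pi<a\}.
\]
Conversely, these formulas define a cut for every continuous $r$; it is located
because $\{r\ge c\}$ and $\{r\le c\}$ cover $T$ for $a<c<b$. This proves the claim.
Order and arithmetic are computed pointwise.

It follows that the cubes and the spheres of the topos are represented by the
ordinary ones. By Yoneda's lemma, a mapping $I^n\to I^n$ at stage $T$ is a
continuous mapping $T\times I^n\to I^n$. It has a fixed point on the corresponding
basic covering family. Since a natural number at stage $T$ is constant on the
members of a finite closed cover, this proves (i). The proof of (ii) is the same.

For (iii), we observe the following. For each covering family $\{T_i\to T\}$, there
are finitely many operations such that, in every world for them which satisfies (i)
and (ii) of Theorem~\ref{thm:main}, each point of $\cW(T)$ lifts to some
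$\cW(T_i)$. For a closed cover, we take the identity mappings from $T_i\subset T$
to $T_i$. For the other basic families, we take $t\mapsto g(t,\cdot)$ or
$t\mapsto f(t,\cdot)$, and the formation of the pair $(t,x)$. The general case
follows by induction.

Let $K=K_{p,S}$. The evaluation $K\times S\to\C$ is an equivariant mapping at stage
$K$, and it is Lipschitz because $K$ is bounded in $C^1$. If the sentence in (iii)
were valid, there would be a covering family $\{\pi_i:T_i\to K\}$ and continuous
mappings $x_i:T_i\to S$ such that $x_i(\xi)$ is a zero of $\pi_i(\xi)$ for all
$\xi\in T_i$. Let $\cO$ consist of the $x_i$ and the operations of the previous
paragraph. In the world given by Theorem~\ref{thm:main}, every $f\in\cW(K)$ would
then have a zero in $\cW(S)$, which is a contradiction. So the sentence is not
valid. Finally, a sentence forced at a non-empty stage is forced at a point, and
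hence at every stage. Therefore our sentence is forced only at the empty stage,
that is, it is false.
\end{proof}

\end{document}
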